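\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\kk}{{(k)}}
\newcommand{\allk}{{(1:K)}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\mX}{\bm{X}}
\newcommand{\Sp}{\mathbb{S}_p}
\newcommand{\sD}{\mathbb{D}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\Lmax}{\Lambda_{\max}}
\newcommand{\Lmin}{\Lambda_{\min}}
\newcommand{\gmax}{g_{\max}}
\newcommand{\gn}[1]{\|#1\|_{l_1/l_2}}
\newcommand{\dn}[1]{\|#1\|_{l_\infty/l_2}}
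\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eq}[1]{Eq.~\ref{#1}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Causal Order Recovery\\ for Multi-task Gaussian DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Chen, Sun, Ellington, Xing and Song that an $l_1/l_2$-penalized estimator recovers the causal order shared by $K$ Gaussian directed acyclic graphs (DAGs), even if only some of them are identifiable. The original argument has two probabilistic parts: concentration of the residual variances over all permutations, and null-consistency of a family of group Lasso problems. We replace both by one algebraic identity and one tail bound. The identity shows that, apart from a term common to all orders, the noise in the loss is at most a multiple of the penalty. This proves both the order recovery and the Frobenius error bound of the theorem, under the original assumptions and with explicit constants.
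\end{abstract}

\section{Introduction}

Related causal systems often agree on the direction of their effects while differing in their edges and edge weights. Data from all of the systems then carry information about one causal order. Chen, Sun, Ellington, Xing and Song~\citep{chen2021} quantified this for $K$ linear Gaussian models on $p$ variables, with $n$ samples from each. Their main theorem says that if $K'$ of the models have equal noise variances, a joint group-penalized estimator recovers the order with effective sample size $nK'^2/K$. The number of tasks may be as large as a constant times $p\log p$.

Their proof splits the optimality inequality into two random terms. The first is a difference of residual sums of squares between two orders. It is bounded by a weighted Chi-squared inequality and a union bound over $p!$ permutations, separately for the identifiable and the remaining tasks. The second is a cross term, which is bounded through a primal-dual construction for auxiliary group Lasso problems.

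Our observation is that the first term needs no analysis of its own. The sampling error of a residual sum of squares is the trace of the covariance error, plus terms in which noise is paired with the edge weights. The trace is the same for every order and cancels. The other terms have the same form as the cross term. We show that:
\begin{itemize}[leftmargin=*,nolistsep]
\item On a single event, defined by a bound in the dual norm of the penalty, order recovery is a deterministic consequence of H\"older's inequality. All $K$ tasks enter this event in the same way.
\item The probability of the event follows from the Chi-squared moment generating function. The Frobenius bound needs one more classical fact, on the least singular value of a Gaussian matrix.
\end{itemize}

Section~\ref{sec:background} recalls the model, Section~\ref{sec:results} states and discusses the theorem, and Section~\ref{sec:related} describes earlier work and what we take from it. The complete proof is in Appendix~\ref{app:proof}.

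\section{Background}
\label{sec:background}

A linear structural equation model (SEM) for $X=(X_1,\dots,X_p)$, $p\ge2$, has the form
\[
X=\tG_0^\top X+W,\qquad W\sim\gN(0,\Omega_0),
\]
with $\tG_0$ the weighted adjacency matrix of a DAG and $\Omega_0$ positive diagonal. The covariance $\Sigma$ of $X$ is then positive definite.

\textbf{Causal order.} For a permutation $\pi\in\Sp$ of $[p]$, let $\sD(\pi)$ be the linear space of $p\times p$ matrices supported on $\{(i,j):\pi(i)<\pi(j)\}$. We call $\pi$ a causal order if $\tG_0\in\sD(\pi)$.

\textbf{Equivalence class.} Given any $\pi$, regress $X_j$ on $\{X_i:\pi(i)<\pi(j)\}$ in the population. Let $\tg_j(\pi)\in\mathbb{R}^p$ be the coefficient vector and $\sigma_j(\pi)^2\in(0,\Sigma_{jj}]$ the residual variance. Let $\tG(\pi)\in\sD(\pi)$ have columns $\tg_j(\pi)$, let $\Omega(\pi)$ be diagonal with entries $\sigma_j(\pi)^2$, and put $R(\pi):=I-\tG(\pi)$. Each residual is uncorrelated with all earlier variables, and hence with all earlier residuals. Also, $R(\pi)$ is unit triangular after reordering. Thus
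\begin{equation}
\label{eq:normal}
\big(\Sigma R(\pi)\big)_{ij}=0\ \text{ if }\pi(i)<\pi(j),\qquad
R(\pi)^\top\Sigma R(\pi)=\Omega(\pi),\qquad
\prod_{j=1}^p\sigma_j(\pi)^2=\det\Sigma .
\end{equation}
So every pair $(\tG(\pi),\Omega(\pi))$ is an SEM for the same distribution. If $\pi$ is a causal order, $W_j$ is independent of the variables before $j$, and this pair equals $(\tG_0,\Omega_0)$.

\section{Joint estimation of multiple DAGs}
\label{sec:results}

We are given $K$ such models, distinguished by a superscript $\kk$. The data are independent matrices $\mX^\kk\in\mathbb{R}^{n\times p}$, where $\mX^\kk$ has i.i.d.\ rows with law $\gN(0,\Sigma^\kk)$.

\subsection{Assumption}

The conditions are those of \citep{chen2021}. Fix $1\le K'\le K$.

\begin{condition}[Consistent causal orders]\label{cond:order}
The set $\Pi_0$ of permutations that are causal orders of all $K$ models is nonempty. We fix some $\pi_0\in\Pi_0$.
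\end{condition}

\begin{condition}[Minimum-trace]\label{cond:trace}
$\tr\Omega^\kk(\pi)\ge\tr\Omega_0^\kk$ for every $k\in[K]$ and $\pi\in\Sp$.
\end{condition}

\begin{condition}[Equal variance]\label{cond:equal}
$\Omega_0^\kk=(\sigma_0^\kk)^2I$ for every $k\le K'$.
\end{condition}

\begin{condition}[Bounded spectrum]\label{cond:spec}
For every $k\in[K]$, (a) $\Sigma^\kk\preceq\Lmax I$, and (b) $\Sigma^\kk\succeq\Lmin I$, where $\Lmin>0$.
\end{condition}

\begin{condition}[Omega-min]\label{cond:omega}
For some $\eta_w>0$, every $\pi\notin\Pi_0$ satisfies
\[
\frac1{pK'}\sum_{k=1}^{K'}\sum_{j=1}^p\Big(\sigma_j^\kk(\pi)^2-(\sigma_0^\kk)^2\Big)^2>\frac1{\eta_w}.
\]
\end{condition}

\subsection{\texorpdfstring{$l_1/l_2$}{l1/l2}-penalized joint estimator}

For a tuple of matrices $G=(G^{(1)},\dots,G^{(K)})$, let $G_{ij}^\allk\in\mathbb{R}^K$ collect the entries in position $(i,j)$, and let $\gn{G}:=\sum_{i,j}\|G_{ij}^\allk\|_2$. The estimator is any
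\begin{equation}
\label{eq:estimator}
(\hpi,\hG)\in\argmin_{\pi\in\Sp,\ G\in\sD(\pi)^K}\ \sum_{k=1}^K\frac1{2n}\|\mX^\kk-\mX^\kk G^\kk\|_F^2+\lambda\gn{G}.
\end{equation}

\subsection{Main result: causal order recovery}

\begin{definition}\label{def:sparsity}
Let $s(\pi)$ be the number of pairs $(i,j)$ with $\tG_{ij}^\allk(\pi)\ne0$. Put $s_0:=s(\pi_0)$, $s:=\max_\pi s(\pi)$,
\[
d:=\max_{\pi,j}\Big|\bigcup_{k}\supp\tg_j^\kk(\pi)\Big|,\qquad
\gmax:=\max_{\pi,i,j}\|\tG_{ij}^\allk(\pi)\|_2/\sqrt K .
\]
Let $\hat d$ be the largest number of nonzero entries in a column of one of the matrices $\hG^\kk-\tG^\kk(\hpi)$.
\end{definition}

\begin{theorem}[Causal order recovery; Theorem 3.1 of \citep{chen2021}]
\label{thm:main}
Assume Conditions~\ref{cond:order}--\ref{cond:equal}, \ref{cond:spec}(a) and \ref{cond:omega}. Take $\lambda=\sqrt{p\log p/n}$ in \Eq{eq:estimator}, and suppose that
\begin{align}
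\theta:=\frac ps\sqrt{\frac{n}{p\log p}\frac{K'^2}{K}}&>\kappa_1\eta_w,\label{eq:theta}\\
n&\ge c_1\log K+c_2(d+1)\log p,\label{eq:n}\\
K&\le\kappa_2\,p\log p,\label{eq:K}
\end{align}
where $\theta=\infty$ if $s=0$. Write $\delta:=c_3\exp(-\kappa_4(d+1)\log p)+\exp(-c_4n)$.
\begin{enumerate}[leftmargin=0.8cm]
\item[(a)] We have $\hpi\in\Pi_0$ with probability at least $1-\delta$.
\item[(b)] Assume also Condition~\ref{cond:spec}(b). With probability at least $1-\delta-1/(pK)$, the inequality $n\ge\kappa_5\hat d\log(pK)$ implies
\[
\frac1K\sum_{k=1}^K\|\hG^\kk-\tG_0^\kk\|_F^2\le\frac{32\gmax}{\Lmin}\,s_0\sqrt{\frac{p\log p}{nK}} .
\]
\end{enumerate}
With $A:=288\Lmax^2$, one can take $c_1=c_2=4$, $c_3=1$, $c_4=1/4$ and
\[
\kappa_1=32\Lmax\gmax,\qquad\kappa_2=1/(Ae^{A}),\qquad\kappa_4=4/A,\qquad\kappa_5=64 .
\]
\end{theorem}

The constants keep the names they have in \citep{chen2021} and depend only on the quantities allowed there. Part (b) is phrased as an implication because $\hat d$ is random. Theorem~\ref{thm:general} gives a version of (a) for arbitrary $\lambda$.

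\textbf{Discussion on \Eq{eq:n} and \Eq{eq:K}.}
(i) The degree $d$ can be removed from the theorem. The proof uses \Eq{eq:n} only through $n\ge4\log(pK)$, and it gives the smaller failure probability $\exp(-\kappa_4p\log p)+\exp(-n/4)$.

(ii) Since $K\ge1$, \Eq{eq:K} also requires $p$ to be large in terms of $\Lmax$. The factor $e^A$ in $\kappa_2$ is there only to cover dense graphs: when $d+2\le p/A$, the proof works with $\kappa_2=1/A$. For comparison, at this $\lambda$ the probability bound of \citep[Theorem B.1]{chen2021} is positive only when $d+2$ is below a variance-dependent multiple of $p$.

\textbf{Non-identifiable DAGs.} Two steps of the original proof need further justification when $K'<K$. First, the proof of \citep[Lemma B.1]{chen2021} rewrites the residual sum of squares of $\pi_0$ as a weighted one for $\hpi$. This identity comes from equal variance, but it is applied to all $K$ tasks. Second, the hypothesis of \citep[Theorem B.1]{chen2021} contains a multiple of $\sqrt{(K-K')\log p/(nK'^2)}$, a quantity that exceeds $1/\theta$ when $s^2<p(K-K')/K$. Neither issue arises in our proof, where equal variance is used only at the population level.

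\section{Related work}
\label{sec:related}

\textbf{Single DAG estimation.} The omega-min condition, the comparison of $\hG$ with $\tG(\hpi)$, and the use of $\det\Sigma$ to turn omega-min into a gap between traces go back to van de Geer and B\"uhlmann~\citep{vdg2013}. Lemma~\ref{lm:gap} is a version of that known step; see also \citep{loh2014} for the population least squares score. Champion, Picheny and Vignes~\citep{champion2018} treat the $l_1$ penalty for one task when $p\log p=O(n)$. Aragam, Amini and Zhou~\citep{aragam2015,aragam2019} introduced minimum-trace DAGs. We borrow their device, also used in \citep{chen2021}, of counting neighbourhood regressions instead of permutations.

\textbf{Multi-task learning.} \emph{(i) DAG estimation.} The theorem and the estimator are from \citep{chen2021}, which contains the only earlier proof that we know. Other joint estimators include the $l_0$-penalized likelihood of \citep{wang2020} and the recent Bayesian method of Chang and Taskin~\citep{chang2026}, which learns a shared order from the heterogeneity of the graphs. \emph{(ii) Linear regression.} Bounding the noise in the dual norm of the penalty is standard for the Lasso, and Lounici et al.~\citep{lounici2009} do so for multi-task regression with Chi-squared tails. A calculation of this kind appears inside \citep[Lemma B.3]{chen2021}, for a variable and a residual independent of it. Lemma~\ref{lm:noise} allows the two to be correlated. Together with the identity in Lemma~\ref{lm:expand}, this small extension is what removes the separate analysis of residual variances.

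\textbf{Sparse eigenvalues.} For part (b), \citep{chen2021} invokes Theorem 7.3 of \citep{vdg2013}. We use instead the union bound over Gaussian submatrices familiar from compressed sensing~\citep{candes2005}.

\section{Conclusion and discussion}

We have reduced the order recovery theorem of \citep{chen2021} to a comparison of two numbers. A wrong order increases the population loss by at least a multiple of $pK'/\eta_w$. Noise and penalty together can offset at most a multiple of $\lambda s\sqrt K$. The ratio of the two is $\theta/\eta_w$, which explains the sample complexity parameter. The separate results of \citep{chen2021} on support recovery and on computing the estimator are not treated here. It would be interesting to know whether the condition on $\hat d$ in part (b) can be dropped over the whole range of $K$.

\begin{thebibliography}{99}

\bibitem{chen2021}
X.~Chen, H.~Sun, C.~Ellington, E.~Xing and L.~Song.
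Multi-task learning of order-consistent causal graphs.
\emph{Advances in Neural Information Processing Systems} 34, 2021. arXiv:2111.02545.

\bibitem{vdg2013}
S.~van de Geer and P.~B\"uhlmann.
$\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs.
\emph{Annals of Statistics}, 41(2):536--567, 2013.

\bibitem{loh2014}
P.-L.~Loh and P.~B\"uhlmann.
High-dimensional learning of linear causal networks via inverse covariance estimation.
\emph{Journal of Machine Learning Research}, 15:3065--3105, 2014.

\bibitem{champion2018}
M.~Champion, V.~Picheny and M.~Vignes.
Inferring large graphs using $\ell_1$-penalized likelihood.
\emph{Statistics and Computing}, 28, 2018. arXiv:1507.02018.

\bibitem{aragam2015}
B.~Aragam, A.~A.~Amini and Q.~Zhou.
Learning directed acyclic graphs with penalized neighbourhood regression.
arXiv:1511.08963, 2015.

\bibitem{aragam2019}
B.~Aragam, A.~A.~Amini and Q.~Zhou.
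Globally optimal score-based learning of directed acyclic graphs in high-dimensions.
\emph{Advances in Neural Information Processing Systems} 32, 2019.

\bibitem{wang2020}
Y.~Wang, S.~Segarra and C.~Uhler.
High-dimensional joint estimation of multiple directed Gaussian graphical models.
\emph{Electronic Journal of Statistics}, 14, 2020. arXiv:1804.00778.

\bibitem{chang2026}
H.~Chang and F.~Taskin.
Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs.
arXiv:2605.15639, 2026.

\bibitem{lounici2009}
K.~Lounici, M.~Pontil, A.~B.~Tsybakov and S.~van de Geer.
Taking advantage of sparsity in multi-task learning.
\emph{Conference on Learning Theory}, 2009.

\bibitem{candes2005}
E.~J.~Cand\`es and T.~Tao.
Decoding by linear programming.
\emph{IEEE Transactions on Information Theory}, 51(12):4203--4215, 2005.

\bibitem{davidson2001}
K.~R.~Davidson and S.~J.~Szarek.
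Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\end{thebibliography}

\appendix

\section{List of definitions and notations}

\begin{enumerate}[leftmargin=1cm]
\item From here on, a matrix symbol without a task superscript denotes the $K$-tuple of those matrices. Sums and products of tuples are taken task by task, and $I$ is the tuple of identity matrices.
\item $\ip{B}{C}:=\sum_k\tr(B^{\kk\top}C^\kk)$ and $\dn{C}:=\max_{i,j\in[p]}\|C_{ij}^\allk\|_2$. H\"older's inequality reads $|\ip BC|\le\gn B\dn C$.
\item $\hS^\kk:=\mX^{\kk\top}\mX^\kk/n$ is the sample covariance, and $E:=\hS-\Sigma$ is its error.
\item $\|B\|_n^2:=\ip{B}{\hS B}=\frac1n\sum_k\|\mX^\kk B^\kk\|_F^2$. Thus \Eq{eq:estimator} minimizes $\|I-G\|_n^2+2\lambda\gn G$.
\item $T(\pi):=\sum_k\tr\Omega^\kk(\pi)$ is the population loss of the order $\pi$.
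\end{enumerate}

\section{Details of Theorem~\ref{thm:main}: causal order recovery}
\label{app:proof}

\subsection{Order recovery: proof of Theorem~\ref{thm:main} (a)}

\begin{theorem}[Order recovery for arbitrary $\lambda$]
\label{thm:general}
Assume Conditions~\ref{cond:order}--\ref{cond:equal}, \ref{cond:spec}(a) and \ref{cond:omega}, and let $\lambda>0$ satisfy
\begin{equation}
\label{eq:general}
pK'\ge32\Lmax\gmax\,\eta_w\,\lambda s\sqrt K .
\end{equation}
Then $\hpi\in\Pi_0$ with probability at least $1-\delta_\lambda$, where
\[
\delta_\lambda:=p^2\min\{2^p,p^d\}\,5^K\exp\Big(-\frac{n\lambda^2}{36\Lmax^2}\Big)+pKe^{-n/2}.
\]
\end{theorem}

\textbf{Proof outline.} We work on the event
\[
\gE:=\big\{\dn{ER(\pi)}\le\lambda\ \text{ for all }\pi\in\Sp\big\}.
\]
Lemma~\ref{lm:expand} expands the loss on $\gE$, Lemma~\ref{lm:noise} shows that $\Pr[\gE]\ge1-\delta_\lambda$, and Lemma~\ref{lm:gap} bounds the excess population loss of a wrong order from below.

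\begin{proof}[Detailed proof of Theorem~\ref{thm:general}]
Suppose that $\gE$ holds. Apply Lemma~\ref{lm:expand} to $(\hpi,\hG)$ and to $(\pi_0,\tG_0)$, recalling that $\tG(\pi_0)=\tG_0$:
\begin{align*}
\|I-\hG\|_n^2+2\lambda\gn{\hG}&\ge\ip IE+T(\hpi)+\|\hG-\tG(\hpi)\|_n^2-2\lambda\gn{\tG(\hpi)},\\
\|I-\tG_0\|_n^2+2\lambda\gn{\tG_0}&\le\ip IE+T(\pi_0)+6\lambda\gn{\tG_0}.
\end{align*}
By optimality, the first left-hand side is at most the second. The term $\ip IE$ cancels, leaving
\begin{equation}
\label{eq:basic}
T(\hpi)-T(\pi_0)+\|\hG-\tG(\hpi)\|_n^2\le2\lambda\gn{\tG(\hpi)}+6\lambda\gn{\tG_0}.
\end{equation}
Definition~\ref{def:sparsity} gives $\gn{\tG(\pi)}\le\gmax s(\pi)\sqrt K$ for all $\pi$. Hence, by \Eq{eq:general},
\[
T(\hpi)-T(\pi_0)\le8\gmax\lambda s\sqrt K\le\frac{pK'}{4\Lmax\eta_w},
\]
and Lemma~\ref{lm:gap} forces $\hpi\in\Pi_0$. Lemma~\ref{lm:noise} supplies the probability.
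\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (a)]
Since $\theta=pK'/(\lambda s\sqrt K)$, \Eq{eq:theta} implies \Eq{eq:general}. It remains to check that $\delta_\lambda\le\delta$. From \Eq{eq:K} and $K\ge1$ we get $p\log p\ge Ae^A$, so $\log p\ge A$. Therefore $p$ and $K$ are both at most $(p\log p)/A$, and
\[
p^2\min\{2^p,p^d\}\,5^K\le e^{2p+2K}\le\exp\big(4(p\log p)/A\big).
\]
(If instead $d+2\le p/A$ and $K\le(p\log p)/A$, the same final bound holds for $p^{d+2}5^K$.) Next, $n\lambda^2/(36\Lmax^2)=8(p\log p)/A$, and \Eq{eq:n} gives $pK\le e^{n/4}$. Thus $\delta_\lambda\le\exp(-\kappa_4p\log p)+e^{-n/4}$, which is at most $\delta$ because $d+1\le p$.
\end{proof}

\subsection{Key lemmas for proving Theorem~\ref{thm:main} (a)}

The lemmas are stated under the conditions of Theorem~\ref{thm:general}. They do not use \Eq{eq:general}.

\subsubsection{Lemma~\ref{lm:expand}: Analysis of the loss}

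\begin{lemma}
\label{lm:expand}
On $\gE$, every $\pi\in\Sp$ and $G\in\sD(\pi)^K$ satisfy
\[
\Big|\,\|I-G\|_n^2-\ip IE-T(\pi)-\|G-\tG(\pi)\|_n^2\,\Big|\le2\lambda\gn G+2\lambda\gn{\tG(\pi)} .
\]
\end{lemma}

\begin{proof}
Write $H=\tG(\pi)$ and $R=I-H$. Since $I-G=R-(G-H)$,
\[
\|I-G\|_n^2=\ip{R}{\hS R}-2\ip{G-H}{\hS R}+\|G-H\|_n^2 .
\]
Substitute $\hS=\Sigma+E$ in the first two terms. By \Eq{eq:normal}, $\ip R{\Sigma R}=T(\pi)$ and $\ip{G-H}{\Sigma R}=0$. By symmetry of $E$, $\ip R{ER}=\ip IE-\ip HE-\ip H{ER}$. This gives the identity
\begin{equation}
\label{eq:identity}
\|I-G\|_n^2-\ip IE-T(\pi)-\|G-H\|_n^2=\ip{H-2G}{ER}-\ip HE .
\end{equation}
On $\gE$ we have $\dn{ER}\le\lambda$. We also have $\dn E\le\lambda$, because column $j$ of $E$ equals column $j$ of $ER(\pi')$ for any order $\pi'$ that puts $j$ first. Now apply H\"older's inequality to the right side of \Eq{eq:identity}.
\end{proof}

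\subsubsection{Lemma~\ref{lm:noise}: Analysis of the noise}

\begin{lemma}
\label{lm:noise}
$\Pr[\gE]\ge1-\delta_\lambda$.
\end{lemma}

\begin{proof}
Let $\gB$ be the event that every data column satisfies $\|\mX_i^\kk\|_2^2\le4n\Sigma_{ii}^\kk$. Lemma~\ref{lm:chi} with $t=\sqrt n$ gives $\Pr[\gB^c]\le pKe^{-n/2}$.

Fix $i$, $j$ and $\pi$. Let $r^\kk$ be column $j$ of $R^\kk(\pi)$, and let $Z_k:=(E^\kk r^\kk)_i$, so that $Z=(ER(\pi))_{ij}^\allk$. Put $u_k:=\mX_i^\kk/(\Sigma_{ii}^\kk)^{1/2}$. By Gaussian regression,
\[
\mX^\kk r^\kk=a_ku_k+b_kw_k,\qquad a_k^2+b_k^2=\sigma_j^\kk(\pi)^2\le\Lmax,
\]
where $a_k,b_k$ are constants and $u_1,w_1,\dots,u_K,w_K$ are independent $\gN(0,I_n)$ vectors. (If $b_k=0$, let $w_k$ be an auxiliary independent vector.) Therefore
\[
Z_k=\frac{(\Sigma_{ii}^\kk)^{1/2}}{n}\Big(a_k\big(\|u_k\|_2^2-n\big)+b_k\,u_k^\top w_k\Big).
\]
Let $\zeta_k:=\|u_k\|_2-\sqrt n$ and $\xi_k:=u_k^\top w_k/\|u_k\|_2$. Given $u_k$, the variable $\xi_k$ is standard normal, so these $2K$ variables are independent. On $\gB$ we have $\|u_k\|_2\le2\sqrt n$, hence $\big|\|u_k\|_2^2-n\big|\le3\sqrt n|\zeta_k|$ and $|u_k^\top w_k|\le2\sqrt n|\xi_k|$. By Cauchy--Schwarz,
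\[
Z_k^2\le\frac{9\Lmax^2}{n}\big(\zeta_k^2+\xi_k^2\big)\qquad\text{on }\gB.
\]
We have $\mathbb{E}e^{\xi_k^2/4}=\sqrt2$, and $\mathbb{E}e^{\zeta_k^2/4}\le3$ by Lemma~\ref{lm:chi}. As $3\sqrt2<5$, Markov's inequality yields
\[
\Pr\big[\gB\cap\{\|Z\|_2>\lambda\}\big]
\le\Pr\Big[\sum_{k=1}^K\frac{\zeta_k^2+\xi_k^2}{4}>\frac{n\lambda^2}{36\Lmax^2}\Big]
\le5^K\exp\Big(-\frac{n\lambda^2}{36\Lmax^2}\Big).
\]

Finally, for given $(i,j)$, the vector $Z$ depends on $\pi$ only through $U:=\bigcup_k\supp\tg_j^\kk(\pi)$. Indeed, by \Eq{eq:normal}, $\tg_j^\kk(\pi)$ equals $(\Sigma_{UU}^\kk)^{-1}\Sigma_{Uj}^\kk$ on $U$, and it vanishes elsewhere. There are at most $2^p$ sets $U$. There are also at most $p^d$, since $U\subseteq[p]\setminus\{j\}$ can be listed and padded with copies of $j$ to length $d$. A union bound over $(i,j,U)$ finishes the proof.
\end{proof}

\subsubsection{Lemma~\ref{lm:gap}: Analysis of the trace gap}

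\begin{lemma}
\label{lm:gap}
If $\pi\notin\Pi_0$, then $T(\pi)-T(\pi_0)>pK'/(4\Lmax\eta_w)$.
\end{lemma}

\begin{proof}
Fix $k\le K'$, and abbreviate the standard deviations as $\sigma_j=\sigma_j^\kk(\pi)$ and $\sigma_0=\sigma_0^\kk$. All are at most $\sqrt{\Lmax}$. \Eq{eq:normal} for $\pi$ and $\pi_0$ gives $\prod_{j=1}^p\sigma_j=\sigma_0^p$, so $\sum_j(\sigma_j-\sigma_0)\ge0$ by the AM--GM inequality. Hence
\[
\sum_j(\sigma_j^2-\sigma_0^2)=\sum_j(\sigma_j-\sigma_0)^2+2\sigma_0\sum_j(\sigma_j-\sigma_0)\ge\frac1{4\Lmax}\sum_j(\sigma_j^2-\sigma_0^2)^2 .
\]
Sum over $k\le K'$ and use Condition~\ref{cond:omega}. The tasks $k>K'$ contribute nonnegative amounts by Condition~\ref{cond:trace}.
\end{proof}

\subsection{Error in F-norm: proof of Theorem~\ref{thm:main} (b)}

\begin{proof}
The event $\gE$ has probability at least $1-\delta$. On it $\hpi\in\Pi_0$, so $\tG(\hpi)=\tG_0$ and $T(\hpi)=T(\pi_0)$. Then \Eq{eq:basic} gives
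\begin{equation}
\label{eq:prediction}
\|\hG-\tG_0\|_n^2\le8\gmax\lambda s_0\sqrt K .
\end{equation}
The inequality $n\ge64\hat d\log(pK)$ implies $\hat d\le m:=\min\{p,\lfloor n/(64\log(pK))\rfloor\}$, and $m$ is not random. If $m=0$, this means $\hG=\tG_0$, and we are done. Otherwise $n\ge64\log(pK)$ and $1\le m\le n/16$.

For $k\in[K]$ and $U\subseteq[p]$ of size $m$, the $n\times m$ matrix $\mX_U^\kk(\Sigma_{UU}^\kk)^{-1/2}$ has i.i.d.\ standard normal entries. By Lemma~\ref{lm:ds} with $t=\sqrt n/4$, its least singular value is at least $\sqrt n/2$, except with probability $e^{-n/32}$. There are at most $(pK)^m\le e^{n/64}$ pairs $(k,U)$. So, except with probability $e^{-n/64}\le1/(pK)$,
\[
\frac1n\|\mX^\kk v\|_2^2\ge\frac14v^\top\Sigma^\kk v\ge\frac{\Lmin}{4}\|v\|_2^2
\]
for all $k$ and all $v$ with at most $m$ nonzero entries. When $\hat d\le m$, apply this to every column of every $\hG^\kk-\tG_0^\kk$, sum, and use \Eq{eq:prediction}:
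\[
\frac1K\sum_{k=1}^K\|\hG^\kk-\tG_0^\kk\|_F^2\le\frac{32\gmax}{\Lmin}\frac{s_0\lambda}{\sqrt K}=\frac{32\gmax}{\Lmin}\,s_0\sqrt{\frac{p\log p}{nK}} .\qedhere
\]
\end{proof}

\section{Useful results in existing works}

The first fact is the usual Chernoff bound for a Chi-squared variable. We include its proof to fix the constants.

\begin{lemma}
\label{lm:chi}
Let $u\sim\gN(0,I_n)$ and $\zeta=\|u\|_2-\sqrt n$. For $t\ge0$, each of $\Pr[\zeta\ge t]$ and $\Pr[\zeta\le-t]$ is at most $e^{-t^2/2}$. Moreover, $\mathbb{E}e^{\zeta^2/4}\le3$.
\end{lemma}

\begin{proof}
For $x>0$ take $\tau=(1-x^{-2})/2$, so that $\mathbb{E}e^{\tau\|u\|_2^2}=(1-2\tau)^{-n/2}=x^n$. By Markov's inequality, the tail of $\|u\|_2$ beyond $x\sqrt n$ (upper if $x\ge1$, lower if $x\le1$) has probability at most $x^ne^{-n(x^2-1)/2}$. This is at most $e^{-n(x-1)^2/2}$ because $x\le e^{x-1}$. Take $x=1\pm t/\sqrt n$; the lower tail has probability zero when $t\ge\sqrt n$. Finally, $\mathbb{E}e^{\zeta^2/4}=1+\int_1^\infty\Pr[\zeta^2>4\log y]\,dy\le1+\int_1^\infty2y^{-2}\,dy=3$.
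\end{proof}

\begin{lemma}[Davidson--Szarek \citep{davidson2001}, Theorem II.13]
\label{lm:ds}
Let $m\le n$ and $t>0$. The least singular value of an $n\times m$ matrix with i.i.d.\ $\gN(0,1)$ entries is at least $\sqrt n-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$.
\end{lemma}

\end{document}
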